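\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\sn}{\mathfrak{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\YES}{\mathsf{YES}}
\newcommand{\NO}{\mathsf{NO}}
\newcommand{\MSHT}{\mathsf{MSHT}}
\newcommand{\MDL}{\mathsf{MDL}}
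\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Certifying a Classifier:\\
Sharp Multi-Distribution Rates for Every Class under Random Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that must succeed on each of $k$ noisy data sources has to certify its output on each of them. Hanashiro, Shetty and Jaillet showed that, for the worst class of VC dimension $d$, certification under random classification noise costs about $k\min\{1/\eps^2,d/\eps\}$ samples. We determine this cost for \emph{every} hypothesis class. A single combinatorial quantity, the hiding complexity, gives the distribution-free sample complexity of structured hypothesis testing, of its multi-distribution version, and of multi-distribution learning, up to logarithmic factors and for all $k$ and $\eps$.

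The answer is not a function of the VC dimension and the star number. Every per-source cost between $\sqrt d/\eps$ and $d/\eps$ occurs, and on a given class both known ways of testing can be polynomially suboptimal. Our upper bound shows that the errors of a classifier can be counted without being located, unless the class contains an explicit obstruction. Its main ingredient is a new relative of the spread lemma: a random set that seldom concentrates on any fixed set can be coupled to miss a sparse independent sample entirely.
\end{abstract}

\section{Introduction}

Pooling data is useful because what is learned from one source carries over to others. \emph{Multi-distribution learning} (MDL) asks for the strongest form of this benefit: small error on every one of $k$ sources, from about as many samples as one source requires. With noiseless labels this is possible, and $\tilde O((d+k)/\eps)$ samples suffice for any class of VC dimension $d$~\cite{BHPQ17}.

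Hanashiro, Shetty and Jaillet~\cite{HSJ26} found that random label noise breaks this picture. Noise at a constant rate does not slow down learning from one source. It does make it expensive to check whether a classifier is near-optimal, and an MDL algorithm must in effect perform this check on every source. They gave two tests: estimate the error directly from $\tilde O(1/\eps^2)$ samples, or learn a reference classifier from $\tilde O(d/\eps)$ samples and compare. They also constructed one class on which nothing is better than running the cheaper test $k$ times.

This settles the worst case over classes, but it does not say whether the barrier affects a given class. In PAC learning the distinction hardly arises, since all classes of VC dimension $d$ are about equally hard. For certification it is essential. We therefore ask which property of a class determines the cost of certification, and for which classes noisy MDL is as easy as PAC learning. We answer both questions up to logarithmic factors.

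\paragraph{Notation.}
Let $[k]=\{1,\dots,k\}$. The symbols $\lesssim,\gtrsim$ suppress universal constants, and $\tilde O,\tilde\Theta$ suppress logarithmic factors. A \emph{block} is a finite sequence of points of $\Xc$, possibly with repetitions. We identify a block with its set of positions, and different blocks have disjoint positions. We write $W\sim\Ber(q)$ for a set containing each position independently with probability $q$, and $\one_v$ for the indicator vector of a set $v$.

\subsection{Problem Setup}

Fix $\Fc\subset\{0,1\}^{\Xc}$ with $|\Fc|\ge3$ and VC dimension $d\le\infty$. The sources $P_1,\dots,P_k$ are distributions on $\Xc\times\{0,1\}$ with arbitrary unknown marginals. They share an unknown $f^*\in\Fc$ such that
\[
P_i\bigl(f^*(X)\ne Y\mid X=x\bigr)=1/4\qquad\text{for all $i$ and $x$.}
\]
This is the random classification noise (RCN) model of \cite[Sections 4 and 5]{HSJ26}, in which the three benchmarks of that paper coincide. The excess error of $f$ on source $i$ is
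\[
\Delta_i(f)\coloneqq P_i(f(X)\neq Y)-\tfrac14=\tfrac12P_i\bigl(f(X)\ne f^*(X)\bigr).
\]
Algorithms know $\Fc$, may be randomized, and choose adaptively which source to sample. We place no limit on computation and adopt the usual measurability conventions.

\paragraph{Testing.}
In \emph{multi-distribution structured hypothesis testing} (MSHT), the input includes arbitrary classifiers $f_1,\dots,f_k$. For each $i$, with probability at least $1-\delta$, the algorithm must answer $\YES$ if $\Delta_i(f_i)\le\eps/12$ and $\NO$ if $\Delta_i(f_i)\ge\eps$. The case $k=1$ is called SHT.

\paragraph{Learning.}
In MDL, the algorithm must output $\hat f_1,\dots,\hat f_k$ such that $\max_i\Delta_i(\hat f_i)\le\eps$ with probability at least $1-\delta$.

Let $T_\MSHT$ and $T_\MDL$ be the smallest total sample budgets that suffice on all instances \emph{of the given class} $\Fc$.

\subsection{Overview and Contributions}

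Errors are hard to detect when the class can place them in many ways that seldom overlap. The next definition measures how many errors can be placed like this, and on how many separate blocks.

\begin{definition}[Hiding complexity]\label{def:hide}
Let $j,m,n$ be positive integers. A \emph{$(j,m,n)$-hiding structure} consists of a center $f\in\Fc$, blocks $X_1,\dots,X_j$ of at most $n$ positions each, and finitely supported distributions $\mu_1,\dots,\mu_j$ on $\Fc$, subject to two conditions. Write $D(g)$ for the set of positions in $X_1\cup\dots\cup X_j$ where $g\ne f$. For each $i\in[j]$:
\begin{enumerate}
\item every $g\in\supp\mu_i$ has $D(g)\subset X_i$ and $|D(g)|\ge m$;
\item $\E\,2^{|D(g)\cap D(g')|}\le5/4$ for independent $g,g'\sim\mu_i$.
\end{enumerate}
The \emph{hiding complexity} of $\Fc$ is
\[
\Hs_k=\Hs_k(\Fc,\eps)\coloneqq\sup\ j\cdot\min\Bigl\{\frac m\eps,\ \frac{m^2}{n\eps^2}\Bigr\},
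\]
where the supremum is over all hiding structures with $j\le k$, and equals $0$ if there are none.
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
Let $\eps\le1/32$, $\delta\le1/10$ and $L=\log(2k/(\eps\delta))$. For every class $\Fc$ and every $k\ge1$,
\begin{align*}
\frac k\eps+\Hs_k\ &\lesssim\ T_\MSHT\ \lesssim\ L^{9}\Bigl(\frac k\eps+\Hs_k\Bigr),\\
\frac{d+k}\eps+\Hs_k\ &\lesssim\ T_\MDL\ \lesssim\ L^{10}\Bigl(\frac{d+k}\eps+\Hs_k\Bigr).
\end{align*}
\end{theorem}

Thus a class keeps the noiseless MDL rate under RCN exactly when $\Hs_k=\tilde O((d+k)/\eps)$. Up to constants, the hard instance of \cite{HSJ26} is a hiding structure with $j=k$, $m=d$ and $n=d^2$, and substituting these values recovers their rate.

\paragraph{Upper Bounds (Section~\ref{sec:ub}).}
The main work is to prove that hiding structures are the only obstruction. The difficulty is that they are very rigid: each alternative agrees \emph{exactly} with one center on all blocks but one. A learner has no such center. Its estimate may make many errors on every source, and these errors can be correlated across sources in arbitrary ways. We prove that all of this background can be removed. If the errors on many sources cannot be counted, then a random subsample of the data carries an exact hiding structure.

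\paragraph{Lower Bounds (Section~\ref{sec:lb}).}
Every hiding structure yields hard testing and learning instances. This direction extends the second-moment and embedding argument of \cite{HSJ26}.

\paragraph{Rates for Specific Classes (Section~\ref{sec:ex}).}
Table~\ref{tab:rates} lists some consequences. Here $\sn$ is the star number~\cite{HY15}. For parities with $d=1/\eps$, both earlier tests use about $\eps^{-2}$ samples, while the optimum is $\eps^{-3/2}$. The group-sparse classes of dimension $d$ all have infinite star number, yet their cost per source ranges from $\sqrt d/\eps$ to $d/\eps$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Class of VC dimension $d$ & SHT & MDL\\
\midrule
Parities, or any class with $\sn=O(d)$ & $\min\{\frac1{\eps^2},\frac{\sqrt d}\eps\}$ & $\frac{d+k}\eps$\\
Worst class with star number $\sn$ & $\min\{\frac1{\eps^2},\frac d\eps,\frac{\sqrt\sn}\eps\}$ & $\frac{d+k}\eps+\min\{\frac k{\eps^2},\frac{kd}\eps,\frac{\sqrt{k\sn}}\eps\}$\\
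Group-sparse with $r$ active groups & $\min\{\frac1{\eps^2},\frac{\sqrt{rd}}\eps\}$ & $\frac d\eps+k\min\{\frac1{\eps^2},\frac{\sqrt{rd}}\eps\}$\\
Affine halfspaces in $\mathbb R^{d-1}$, $d\ge3$ & $\min\{\frac1{\eps^2},\frac d\eps\}$ & $\frac d\eps+k\min\{\frac1{\eps^2},\frac d\eps\}$\\
\bottomrule
\end{tabular}
\caption{Sample complexities, tight up to logarithmic factors.}
\label{tab:rates}
\end{table}

\section{Related Work}

\paragraph{Multi-Distribution Learning.}
The model and the halving strategy are due to \cite{BHPQ17}. The agnostic rate $\tilde\Theta((d+k)/\eps^2)$ was established in \cite{HJZ22,ZZCDL24,Peng24}. The closest work is \cite{HSJ26}, from which we take the testing problems, the reduction from learning to testing, and the idea of placing the alternative on a rarely sampled source. For sources that share an optimal classifier, \cite{HK22,HX26} prove limits on adapting to sources of unknown relevance to one target task.

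\paragraph{Combinatorial Testing.}
Lower bounds through exponential moments of an overlap come from Ingster's method~\cite{IS03}. They were developed for families of sets in \cite{ACHZ08,ABDL10}, and matched there on particular families by averaging and scan tests. Jia and Polyanskiy~\cite{JP25} discuss the contrast between the general theory of estimation and the largely case-by-case theory of testing. In our problem the null hypothesis is composite, the marginal is unknown, and the other $k-1$ sources provide side information. Estimating accuracy with fewer samples than learning requires is the subject of \cite{KV18}, and VC-type lower bounds for distribution-free property testing appear in \cite{BFH21}.

\paragraph{Spread Families.}
A random set $v$ is $K$-spread if $\Pb(S\subset v)\le K^{-|S|}$ for all $S$. The spread lemma~\cite{ALWZ21,FKNP21} implies that a random half of an $N$-point ground set is likely to miss some value of $v$ once $K$ is a large multiple of $\log N$. Noisy labels only let us enforce $K=1+o(1)$. Lemma~\ref{lem:avoid} handles this regime under a robust form of spreadness. Its proof uses a weighted version of the minimal fragments of Park and Pham~\cite{PP24}.

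\paragraph{Other Tools.}
Lemma~\ref{lem:diffuse} combines the optimality conditions of rate-distortion theory~\cite{Bla72} with the exponential mechanism~\cite{MT07}, whose stability prevents overfitting as in \cite{DFHPRR15}. Turning one noisy bit into several independent ones is the cloning device of \cite{BBH19}.

\section{Upper Bounds}\label{sec:ub}

We condition on the unlabeled sample and work with blocks $X_1,\dots,X_k$ of $n$ positions each. Number all positions by $[N]$, where $N=kn$. Fix $\ell\ge\max\{20,\log N\}$ and put
\begin{equation}\label{eq:params}
\beta=\frac1{10^4\ell^2},\qquad q=\frac{\beta}{10^5\ell},\qquad \rho=\frac{q^2}{2\ell},\qquad\kappa=\frac q{250\ell}.
\end{equation}
Both upper bounds follow from the next statement.

\begin{theorem}[Errors can be counted unless they can be hidden]\label{thm:count}
There is a universal constant $C_0\ge1$ with the following property. Suppose that $\Fc$ has no $(\lceil k/8\rceil,m,n)$-hiding structure, and let $f_1,\dots,f_k$ be any classifiers. Then some randomized procedure, given one noisy label per position, outputs a set $I\subset[k]$ with $|I|>k/2$ and numbers $(\hat e_i)_{i\in I}$ such that, for every $f^*\in\Fc$, with probability at least $1-40k\ell e^{-\ell}$,
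\[
\bigl|\hat e_i-|\{x\in X_i:f_i(x)\ne f^*(x)\}|\bigr|\le C_0\ell^4m\qquad\text{for all }i\in I.
\]
\end{theorem}

By the minimax theorem we may assume that $f^*$ is drawn from a known prior. The positions where a preliminary estimate $\hat f$ differs from $f^*$ then form a random set $v$. A \emph{noisy copy} of $v$ is a vector $y\in\{-\frac52,\frac72\}^N$ whose coordinates, given $v$, are independent with mean $\one_v$. We will produce independent noisy copies from the labels. The lemmas below are proved in Appendix~\ref{app:ub}.

\subsection{Setting Aside the Concentrated Errors}

Call a random set $v\subset[N]$ \emph{$\sigma$-diffuse} if
\begin{equation}\label{eq:diffuse}
\E\exp\bigl(\beta|v\cap S|\bigr)\le\exp\bigl(\sigma+27\beta^2|S|\bigr)\qquad\text{for every }S\subset[N].
\end{equation}
Conditioning on an event of probability at least $e^{-t}$ increases $\sigma$ by at most $t$. The first step makes the posterior diffuse outside a small set.

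\begin{lemma}[Regularization]\label{lem:diffuse}
Let $v$ be a random set with $|v|\le M$, and let $y$ be a noisy copy. There is a randomized map $y\mapsto B\subset[N]$ such that $|B|\le M/(9\beta)$ and, conditionally on each value of $B$, the set $v\setminus B$ is $0$-diffuse.
\end{lemma}

The conclusion has no error term that grows with $M$. This is needed because $M$ may be far larger than the accuracy we seek. The errors inside $B$ will be counted by averaging, which costs only the square root of the number of positions involved.

\subsection{Counting the Remaining Errors}

Call a random vector $b\in[0,1]^N$ with finitely many values \emph{flat} if
\[
\bigl\|\E[b\mid G]\bigr\|_2^2\le2\ell+\log\frac1{\Pb(G)}
\]
for every event $G$ of positive probability determined by $b$. Convex duality shows that the size of a random set can be estimated unless the set supports a flat vector of large mass.

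\begin{lemma}[Counting dichotomy]\label{lem:dich}
Let $u\subset[N]$ be a random set, $y$ a noisy copy, and $R\ge1$. At least one of the following holds.
\begin{itemize}
\item[(a)] Some statistic $\hat s$ satisfies $\Pb\bigl(|\hat s(y)-|u||>52R\bigr)\le18\ell e^{-\ell}$.
\item[(b)] There are an event $E$ determined by $u$, with $\Pb(E)\ge e^{-2\ell}$, and a function $b=b(u)$ with $0\le b\le\one_u$, such that conditionally on $E$ the vector $b$ is flat and $\|b\|_1=R$.
\end{itemize}
\end{lemma}

\subsection{From Flat Vectors to Hiding Structures}

A flat vector identifies a hard-to-detect \emph{part} of the error set. To obtain a hiding structure we must remove all other errors, both in the same block and in other blocks. We do this by passing to a subsample that misses them.

\begin{lemma}[Avoidance]\label{lem:avoid}
Every $2\ell$-diffuse random set $v$ can be coupled with $W_0\sim\Ber(q)$ so that
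\[
\Pb(v\cap W_0\ne\emptyset)\le1/200.
\]
\end{lemma}

An independent $W_0$ would meet $v$ in about $q|v|$ positions, which can be as many as $N/\mathrm{polylog}(N)$.

\begin{proof}[Proof sketch of Lemma~\ref{lem:avoid}]
Draw $W\sim\Ber(s)$ independently of $v$. Let $\Psi(s)$ be the expected cost of deleting enough points of $W\cap v$ that the rest of $W$ misses \emph{some} value of $v$. The deleted points determine a set $A$ of positions that could not be added to the rest of $W$. The derivative of $\Psi$ controls $|A|$, and the number of deletions is at most about $s|A\cap v|$. Diffuseness forces $A$ to be much larger than $A\cap v$. Hence $\Psi$ grows like $s^{20\ell}$ unless it is small, and a crude bound on $\Psi(2q)$ finishes the proof.
\end{proof}

We then thin $W_0$ further and plant a few positions drawn according to $b$. Hypercontractivity shows that the result still resembles an independent sample, and that the planted positions remain hidden in it.

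\begin{lemma}[Planting]\label{lem:plant}
Let $v$ be $2\ell$-diffuse, let $X\subset[N]$, and let $m\ge1$. Suppose that $b=b(v)$ is flat, $0\le b\le\one_{v\cap X}$, and $\|b\|_1=800m/\kappa$. Then, with probability at least $1/2$ over $W\sim\Ber(\rho)$, there is a distribution $\mu$ on the support of $v$ such that independent $v_1,v_2\sim\mu$ satisfy
\[
v_1\cap W\subset X,\qquad|v_1\cap W|\ge m,\qquad\E\,2^{|v_1\cap v_2\cap W|}\le5/4 .
\]
\end{lemma}

The law of $W$ does not depend on $v$, $b$ or $X$. A single draw of $W$ therefore serves many sources at once.

\subsection{The Counting Procedure}

\begin{algorithm}[ht]
\caption{Counting errors on most sources, for a known prior}\label{alg:count}
\begin{algorithmic}[1]
\Require Blocks $X_1,\dots,X_k$ with noisy labels, classifiers $f_1,\dots,f_k$.
\State Split the labels into three conditionally independent, noisier versions.
\State Compute an empirical risk minimizer $\hat f\in\Fc$ from the first version.
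\State Compute the set $B$ of Lemma~\ref{lem:diffuse} from the second version.
\State Let $I$ consist of the sources that have $|B\cap X_i|\le4|B|/k$ and are not hard (defined below).
\For{$i\in I$}
\State With the third version, count errors inside $B$ by averaging and outside $B$ by Lemma~\ref{lem:dich}(a).
\EndFor
\Ensure The set $I$ and the resulting estimates $(\hat e_i)_{i\in I}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
There are finitely many labelings of $[N]$, and estimates may be rounded to integers in $[0,n]$. By the minimax theorem for finite games, it suffices to achieve the stated probability on average over an arbitrary known prior. We analyze Algorithm~\ref{alg:count}.

\emph{Splitting the labels.} For $z\in\{0,1\}$, let $Q_z$ be the law of three independent copies of $z$, each flipped with probability $5/12$. Since $(7/5)^3<3$, the measure $K_z=\frac32Q_z-\frac12Q_{1-z}$ is a probability distribution, and $\frac34K_z+\frac14K_{1-z}=Q_z$. Replacing each label $Y$ by a draw from $K_Y$ thus gives three versions of the labels that are independent given $f^*$.

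\emph{The preliminary estimate.} No $5km^2$ of the sample points are shattered. Otherwise $5m^2\le n$, and we could divide those points into $k$ blocks of size $5m^2$ and let $\mu_i$ flip a uniform $m$-subset of block $i$. By \eqref{eq:subsets}, this would be a $(k,m,n)$-hiding structure. Sauer's lemma now bounds the number of labelings induced by $\Fc$ by $e^{2\ell(5km^2-1)}$. By Hoeffding's inequality, a labeling at Hamming distance $h$ from $f^*$ fits the first version at least as well as $f^*$ with probability at most $e^{-h/72}$. Hence, with probability at least $1-e^{-\ell}$, the set $v=\{x\in[N]:\hat f(x)\ne f^*(x)\}$ satisfies
\[
|v|\le M\coloneqq720\ell km^2.
\]
From now on we work with the law conditioned on $\hat f$ and on this event. In the other two versions, encode disagreement with $\hat f$ as $\frac72$ and agreement as $-\frac52$. This gives two independent noisy copies of $v$. Apply Lemma~\ref{lem:diffuse} to one of them and condition also on $B$. Then $v^\circ=v\setminus B$ is $0$-diffuse, and the remaining vector $y$ is still a noisy copy of $v$.

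\emph{Few sources are hard.} Let $R=800m/\kappa\lesssim\ell^4m$. Call source $i$ \emph{hard} if there are an event $E_i$ determined by $v^\circ$, of probability at least $e^{-2\ell}$, and a function $b(v^\circ)$ with $0\le b\le\one_{v^\circ\cap X_i}$, such that given $E_i$ the vector $b$ is flat and $\|b\|_1=R$. Given $E_i$, the set $v^\circ$ is $2\ell$-diffuse, so Lemma~\ref{lem:plant} applies with $X=X_i$.

Suppose that at least $k/4$ sources are hard. By averaging, a single set $W$ satisfies the conclusion of Lemma~\ref{lem:plant} for at least $\lceil k/8\rceil$ of them. Each value of $v^\circ$ is the set of positions outside $B$ where some $g\in\Fc$ differs from $\hat f$. The blocks $(W\cap X_i)\setminus B$ of these sources, with center $\hat f$, therefore carry a $(\lceil k/8\rceil,m,n)$-hiding structure. This is a contradiction. Since also fewer than $k/4$ sources have $|B\cap X_i|>4|B|/k$, we get $|I|>k/2$.

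\emph{The estimates.} Fix $i\in I$. Let $X_i^+$ and $X_i^-$ be the positions in $X_i$ where $f_i$ agrees and disagrees with $\hat f$. The number to be estimated is
\[
|X_i^-|+|v\cap X_i^+|-|v\cap X_i^-|.
\]
We have $|B\cap X_i|\le4M/(9\beta k)\lesssim\ell^3m^2$. By Hoeffding's inequality, the sum of $y$ over $B\cap X_i^\pm$ is within $O(\ell^2m)$ of $|v\cap B\cap X_i^\pm|$, except with probability $e^{-\ell}$. Next apply Lemma~\ref{lem:dich} to $u=v^\circ\cap X_i^\pm$ on the ground set $X_i^\pm\setminus B$. Alternative (b) would make $i$ hard, so $|u|$ can be estimated within $52R$, except with probability $18\ell e^{-\ell}$. A union bound completes the proof.
\end{proof}

To deduce Theorem~\ref{thm:main}, we take $n$ of order $\ell^4m/\eps$, with $m$ just large enough to exclude a hiding structure, and repeat on the undecided sources. Appendix~\ref{app:finish} gives the details.

\section{Lower Bounds}\label{sec:lb}

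\begin{theorem}[Hiding structures are hard]\label{thm:lb}
Let $\eps\le1/32$ and $\delta\le1/10$, and let $T$ be either $T_\MSHT$ or $T_\MDL$. Then $T\gtrsim k/\eps$. If $\Fc$ has a $(j,m,n)$-hiding structure with $j\le k$, then also
\[
T\gtrsim j\cdot\min\Bigl\{\frac m\eps,\frac{m^2}{n\eps^2}\Bigr\}.
\]
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lb}]
Under the null, the target is the center, and source $i$ is supported on block $X_i$ and one uninformative point. Some source receives at most $T/j$ samples on average. Under the alternative, we draw the target $g$ from that source's distribution $\mu_i$ and give $m$ positions of $D(g)$ total mass $8\eps$. Condition 1 of Definition~\ref{def:hide} leaves all other sources unchanged. Condition 2 makes the change undetectable with fewer than a constant times $\min\{m/\eps,m^2/(n\eps^2)\}$ samples. The full proof is in Appendix~\ref{app:lb}.
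\end{proof}

Taking all sources equal gives $T_\MDL\gtrsim(d-1)/\eps$ by the noiseless lower bound of \cite{EHKV89}, because a learner with clean labels can add the noise itself. Together with Theorem~\ref{thm:lb}, this proves the lower bounds in Theorem~\ref{thm:main}.

\section{Rates for Specific Classes}\label{sec:ex}

The star number $\sn$ is the largest size of a set of points on which some $f\in\Fc$ can be changed, within $\Fc$, at any one point and at no other.

\begin{proposition}\label{prop:ex}
Let $\eps\le1/32$.
\begin{itemize}
\item[(i)] Every $(j,m,n)$-hiding structure satisfies $m^2\le n/4$, $\ jm^2\le\sn$, and $m\le1+d\log_2(n+1)$. Hence
\[
\Hs_k\lesssim\min\Bigl\{\frac k{\eps^2},\ \frac{\sqrt{k\sn}}\eps,\ \frac{kd\log(d/\eps)}\eps\Bigr\}.
\]
\item[(ii)] If $\Fc$ realizes every labeling with at most $r\ge1$ ones on some set of $s$ points, then
\[
\frac k\eps+\Hs_k\gtrsim\min\Bigl\{\frac k{\eps^2},\ \frac{\sqrt{ks}}\eps,\ \frac{kr}\eps\Bigr\}.
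\]
\item[(iii)] Let $\Xc$ be divided into infinitely many groups of $h$ points, and let $\Fc$ consist of the functions supported on at most $r$ groups. Then $d=rh$, $\sn=\infty$, and $k/\eps+\Hs_k=\tilde\Theta\bigl(k\min\{1/\eps^2,\sqrt{rd}/\eps\}\bigr)$.
\end{itemize}
\end{proposition}

Part (ii) with $r=s=d$ shows that SHT requires $\Omega(\min\{1/\eps^2,\sqrt d/\eps\})$ samples for every class. By part (i), this is attained up to logarithms whenever $\sn=O(d)$. For parities on $\mathbb F_2^d$, the points of a star are linearly independent, so $\sn=d$. Since $\sqrt{kd}\le k+d$, this gives the first row of Table~\ref{tab:rates}.

The second row follows from parts (i) and (ii). It is attained by the subsets of size at most $d$ of an $\sn$-point domain. The third row is part (iii). For the last row, place points on the moment curve $t\mapsto(t,\dots,t^{d-1})$. Any nonempty set $A$ of at most $(d-1)/2$ of them is cut out by the halfspace $\prod_{a\in A}(t-a)^2\le0$. So part (ii) applies with $r=\lfloor(d-1)/2\rfloor$ and arbitrarily large $s$.

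\section{Discussion}

Under random classification noise, the cost of learning from $k$ sources is, up to logarithms, the noiseless cost plus the hiding complexity. The proof also shows that several apparent complications do not change the distribution-free rate. The lower bound for testing uses a single known null instance, while the upper bound tolerates imperfect candidates and unknown marginals. The lower bound allows fully adaptive sampling, while the upper bound uses $O(\log^2(2k))$ rounds and treats all undecided sources equally.

\paragraph{Future Directions.}
\begin{enumerate}
\item \textbf{Efficient counting.} Our procedure comes from minimax arguments over exponentially large sets. It would be useful to attain its guarantee with an ERM oracle.
\item \textbf{Dependence on the noise rate.} We fixed the rate at $1/4$. The class-by-class answer as the rate tends to $0$ or to $1/2$ is not addressed here.
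\item \textbf{Logarithmic factors.} We did not optimize the exponents. In particular, we do not know how far the parameters in Lemma~\ref{lem:avoid} can be improved.
\end{enumerate}

\appendix

\section{Standard Tools}

Besides the inequalities of Hoeffding and Chernoff, we use the following facts.

\paragraph{Coupling \cite{Str65}.} Let $\mu,\nu$ be distributions on the two sides of a finite bipartite graph. If every set $\Gc$ of left vertices satisfies $\mu(\Gc)\le\nu(\text{neighbors of }\Gc)+\alpha$, then some coupling of $\mu$ and $\nu$ gives an adjacent pair with probability at least $1-\alpha$.

\paragraph{Contraction \cite{MZ03}.} Let $\zeta_x$ be independent uniform signs, and let $\varphi:\mathbb R\to\mathbb R$ be $1$-Lipschitz. For any finite family of vectors $w(u)$ and numbers $t(u)$,
\[
\E\max_u\Bigl\{\sum_x\zeta_x\varphi(w_x(u))-t(u)\Bigr\}\le\E\max_u\Bigl\{\sum_x\zeta_xw_x(u)-t(u)\Bigr\}.
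\]

\paragraph{Hypercontractivity \cite[Chapter 10]{OD14}.} Let $W_0\sim\Ber(q)$ with $q\le1/2$. Put $\chi_x=(\one\{x\in W_0\}-q)/\sqrt{q(1-q)}$ and $\chi_S=\prod_{x\in S}\chi_x$. For $\ell>2$, $0\le\tau\le q^{1-2/\ell}/(\ell-1)$, and any function $\phi$ of $W_0$,
\begin{equation}\label{eq:hyper}
\sum_S\tau^{|S|}\bigl(\E[\phi\chi_S]\bigr)^2\le\bigl(\E|\phi|^{\ell/(\ell-1)}\bigr)^{2-2/\ell}.
\end{equation}

\paragraph{Overlaps.} For independent uniform $m$-subsets $D,D'$ of an $n$-set,
\begin{equation}\label{eq:subsets}
\E\,2^{|D\cap D'|}=\E\sum_{S\subset D}\Pb(S\subset D')\le(1+m/n)^m\le e^{m^2/n}.
\end{equation}
This is below $5/4$ when $n=5m^2$. For any i.i.d.\ subsets $D,D'$ of an $n$-set that have size at least $m$, Cauchy--Schwarz gives
\begin{equation}\label{eq:mean}
\E|D\cap D'|=\sum_x\Pb(x\in D)^2\ge m^2/n.
\end{equation}

\section{Proofs of Section~\ref{sec:ub}}\label{app:ub}

\subsection{Proof of Lemma~\ref{lem:diffuse}}

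For $B\subset[N]$ and a distribution $\pi$ on subsets of $[N]$, define
\[
g(B,y)=\exp\Bigl(\beta\sum_{x\in B}(y_x-18\beta)\Bigr),\qquad Z(y)=\sum_B\pi(B)g(B,y).
\]
Choose $\pi$ to maximize $\E\log Z(y)$. Differentiating toward a point mass shows that $\E[g(B',y)/Z(y)]\le1$ for every $B'$. These quantities average to $1$ under $\pi$, so equality holds on $\supp\pi$.

Given $y$, output $B$ with probability $\pi(B)g(B,y)/Z(y)$. Then $B$ has law $\pi$, and conditioning on $B$ reweights the law of $(v,y)$ by $g(B,y)/Z(y)$. Therefore
\begin{equation}\label{eq:kkt}
\E\bigl[g(B',y)/g(B,y)\bigm|B\bigr]\le1\qquad\text{for every }B'.
\end{equation}

Raising $y_x$ from $-\frac52$ to $\frac72$ multiplies each of $g(B,y)$ and $Z(y)$ by a factor in $[1,e^{6\beta}]$. So, given $v$ and the other coordinates of $y$, conditioning on $B$ shifts the log-odds of $y_x$ by at most $6\beta$. The logistic function is $\frac14$-Lipschitz and the two values of $y_x$ differ by $6$, so
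\begin{equation}\label{eq:stable}
\bigl|\E[y_x\mid B,v]-\one\{x\in v\}\bigr|\le9\beta.
\end{equation}

Let $S$ be disjoint from $B$. Apply \eqref{eq:kkt} with $B'=B\cup S$, then Jensen's inequality given $(B,v)$, and then \eqref{eq:stable}:
\[
1\ge\E\Bigl[\exp\Bigl(\beta\sum_{x\in S}(y_x-18\beta)\Bigr)\Bigm|B\Bigr]\ge\E\bigl[\exp(\beta|v\cap S|-27\beta^2|S|)\bigm|B\bigr].
\]
For a general $S$, applying this to $S\setminus B$ shows that $v\setminus B$ is $0$-diffuse. Finally, $B'=\emptyset$ and Jensen's inequality give $0\le\E[\sum_{x\in B}(y_x-18\beta)\mid B]\le M-9\beta|B|$. \qed

\subsection{Proof of Lemma~\ref{lem:dich}}

Assume that (b) fails. Let $E_0$ be any event determined by $u$ with $\Pb(E_0)\ge e^{-\ell}$, and let $\nu$ be the law of $u$ given $E_0$. We first build an estimator that rarely overestimates any set, and that is accurate on at least half of the mass of $\nu$.

\paragraph{Duality.} For each nonempty $G\subset\supp\nu$, put $\ell_G=\ell+\log(1/\nu(G))$. Consider maximizing $\E_\nu\|b\|_1$ over functions $0\le b(u)\le\one_u$, subject to
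\[
\|\E_\nu[b\one_G]\|_2\le\nu(G)\sqrt{\ell_G}\qquad\text{for all }G.
\]
The maximum is less than $2R$. Otherwise $\nu(\|b\|_1\ge R)\ge R/N\ge e^{-\ell}$ for a maximizer $b$. Conditionally on this event $b$ is flat. Rescaling each of its values down to mass $R$ preserves flatness, because $b\ge0$. This would give (b).

Introduce a multiplier $w_G\in\mathbb R^N$ for each constraint. The Lagrangian
\[
\E_\nu\|b\|_1-\sum_G\Bigl(\langle w_G,\E_\nu[b\one_G]\rangle-\|w_G\|_2\,\nu(G)\sqrt{\ell_G}\Bigr)
\]
is convex in the multipliers and affine in $b$, which ranges over a compact box. Put
\[
w(u)=\sum_{G\ni u}w_G,\qquad t(u)=\sum_{G\ni u}\|w_G\|_2\sqrt{\ell_G}.
\]
By the minimax theorem, maximizing over $b$ first, there are multipliers with
\begin{equation}\label{eq:dual}
\E_\nu\Bigl[\sum_{x\in u}(1-w_x(u))_++t(u)\Bigr]<2R.
\end{equation}
Let $\bar w(u)$ be $w(u)$ with each coordinate clipped to $[0,1]$, and define
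\[
\Phi(y)=\max\Bigl\{0,\ \max_{u'\in\supp\nu}\bigl(\langle\bar w(u'),y\rangle-8t(u')\bigr)\Bigr\}.
\]

\paragraph{Overestimation.} Fix any $u\subset[N]$ and write $y=\one_u+\xi$. Then $\Phi(y)\le|u|+\Phi(\xi)$. The coordinates of $\xi$ are independent, centered and bounded by $4$, and $\Phi$ is convex. So $\E\Phi(\xi)\le\E\Phi(4\zeta)$ for uniform signs $\zeta$. Contraction, with one extra index representing the value $0$, removes the clipping. Hence
\[
\E\Phi(\xi)\le4\sum_G\E\bigl(\langle w_G,\zeta\rangle-2\|w_G\|_2\sqrt{\ell_G}\bigr)_+\le4\sum_G\|w_G\|_2e^{-\ell_G}\le4e^{-\ell}\E_\nu t\le8Re^{-\ell}.
\]
The second inequality integrates Hoeffding's tail bound. By Markov's inequality, $\Pb(\Phi(y)>|u|+R)\le8e^{-\ell}$.

\paragraph{Underestimation.} Let $\Uc$ be the family of $u\in\supp\nu$ for which the bracket in \eqref{eq:dual} is at most $4R$. Then $\nu(\Uc)\ge1/2$. Fix $u\in\Uc$. Since $\|\bar w(u)\|_2\le\|w(u)\|_2\le t(u)/\sqrt\ell$, Hoeffding's inequality gives $\langle\bar w(u),\xi\rangle\ge-5t(u)$ with probability at least $1-e^{-\ell}$. In that case
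\[
\Phi(y)\ge|u|-\sum_{x\in u}(1-w_x(u))_+-13t(u)\ge|u|-52R.
\]

\paragraph{Iteration.} Start with $E_0$ equal to the whole space, and repeatedly remove $\Uc$ from $E_0$. After at most $2\ell$ steps, the remaining probability is below $e^{-\ell}$. Let $\hat s$ be the maximum of the statistics $\Phi$ obtained. Its error exceeds $52R$ with probability at most $(16\ell+2)e^{-\ell}$, which proves (a). \qed

\subsection{Proof of Lemma~\ref{lem:avoid}}

It suffices to prove the following claim.
\begin{quote}
If $v$ is $3\ell$-diffuse, then with probability at least $1-1/200$ a set $W\sim\Ber(q)$ is disjoint from some member of the support of $v$.
\end{quote}
Indeed, let $v$ be $2\ell$-diffuse and let $\Gc$ be a family with $\Pb(v\in\Gc)\ge1/200$. Given $v\in\Gc$, the set $v$ is $3\ell$-diffuse. So the sets disjoint from some member of $\Gc$ have probability at least $1-1/200$. Families of smaller probability satisfy the hypothesis of the coupling theorem trivially, and that theorem gives the lemma.

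\paragraph{The potential.} Let $\Kc$ be the family of sets that are disjoint from some member of the support of $v$. It is closed under taking subsets. Put $\theta=e^{-2\ell}$, so that $\theta N\le e^{-\ell}$. For $s\in[q,2q]$, draw $W\sim\Ber(s)$ independently of $v$, and define
\[
Z(W,v)=\sum_{J\subset W\cap v}\theta^{|J|}(1-\theta)^{|W\cap v|-|J|}\,\one\{W\setminus J\in\Kc\},\qquad\Psi(s)=\E[-\log Z(W,v)].
\]
The choice $J=W\cap v$ always contributes, so $\theta^N\le Z\le1$. Given $(W,v)$, draw $J$ with probability proportional to its term in the sum. Put
\[
A=\{x\notin W:(W\setminus J)\cup\{x\}\notin\Kc\},\qquad a_x=\Pb(x\in A\mid W,v).
\]
For $x\notin W$, closure under subsets gives
\begin{equation}\label{eq:add}
\frac{Z(W\cup\{x\},v)}{Z(W,v)}=\begin{cases}1-a_x,&x\notin v,\\ \theta+(1-\theta)(1-a_x),&x\in v.\end{cases}
\end{equation}
In the second case, the summand $\theta$ accounts for the sets $J$ that contain $x$.

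\paragraph{Three inequalities.} By \eqref{eq:add}, adding $x$ to $W$ increases $-\log Z$ by at least $a_x/2$. Differentiating the product measure gives
\begin{equation}\label{eq:one}
\Psi'(s)\ge\frac12\sum_x\E[a_x\mid x\notin W]\ge\frac12\E|A|.
\end{equation}

Next let $x\in v\setminus W$. At the configuration $(W\cup\{x\},v)$, the probability that $x\in J$ is $\theta/(1-(1-\theta)a_x)$. This is at most $2\theta$ if $a_x\le1/2$, and at most $1\le2a_x$ otherwise. Summing over $x$,
\begin{equation}\label{eq:two}
\E|J|\le s\sum_x\E\bigl[\one\{x\in v\}(2\theta+2a_x)\bigm|x\notin W\bigr]\le e^{-\ell}+4s\,\E|A\cap v|.
\end{equation}

Finally, condition on $W$. The law of $v$ is unchanged, and $A$ is a function of $J$. Bounding the actual value of $J$ by a sum over all its possible values, and applying \eqref{eq:diffuse} to each, gives
\[
\E\exp\bigl(\beta|A\cap v|-27\beta^2|A|-\ell|J|\bigr)\le e^{3\ell}(1+e^{-\ell})^N\le e^{4\ell}.
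\]
By Jensen's inequality,
\begin{equation}\label{eq:three}
\E|A\cap v|\le27\beta\,\E|A|+\frac\ell\beta\bigl(\E|J|+4\bigr).
\end{equation}

\paragraph{Growth of the potential.} Since $4s\ell/\beta\le8\cdot10^{-5}$, inequalities \eqref{eq:one}--\eqref{eq:three} imply
\[
\E|J|\le10^{-3}+250\beta s\Psi'(s).
\]
Also $Z\ge\theta^{|J|}(1-\theta)^N$ for every possible $J$. Therefore
\[
\Psi(s)\le2\ell\,\E|J|+2e^{-\ell}\le0.003\ell+\frac{s\Psi'(s)}{20\ell}.
\]
This says that $s^{-20\ell}(\Psi(s)-0.003\ell)$ is nondecreasing on $[q,2q]$. Since $\Psi(2q)\le2\ell N\le2\ell e^\ell$,
\[
\Psi(q)\le0.003\ell+2^{-20\ell}\cdot2\ell e^\ell\le0.004\ell.
\]
If $W\notin\Kc$, then $J=\emptyset$ does not contribute to $Z$, so $Z\le\theta N\le e^{-\ell}$. At $s=q$ we conclude that $\Pb(W\notin\Kc)\le\Psi(q)/\ell<1/200$. \qed

\subsection{Proof of Lemma~\ref{lem:plant}}

Put $\alpha=1/200$, $p=q/(2\ell)$ and $\lambda=5\kappa^2/\rho=1/(6250\ell)$. Note that $\rho=pq$. For $U\subset[N]$, write $b^U=\prod_{x\in U}b_x$.

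\paragraph{Moments of a flat vector.} The function $\gamma(z)=z\sqrt{2\ell+\log(1/z)}$ is increasing and concave on $[0,1]$. Apply flatness to the events $\{b^U>t\}$ and integrate over $t\in[0,1]$. By Jensen's inequality, $\|\E[b^Ub]\|_2\le\gamma(\E b^U)$. Separating the cases $z\ge N^{-j}$ and $z<N^{-j}$ shows that $\gamma(z)^2\le(j+2)\ell(z^2+N^{-2j})$. Thus the sums $M_j=\sum_{|U|=j}(\E b^U)^2$ satisfy
\[
(j+1)M_{j+1}\le\sum_{|U|=j}\|\E[b^Ub]\|_2^2\le(j+2)\ell(M_j+1).
\]
Since $M_0=1$, induction gives $M_j\le(4\ell)^j$. By H\"older's inequality,
\begin{equation}\label{eq:moments}
\sum_U\lambda^{|U|}(\E b^U)^{2-2/\ell}\le\sum_{j\ge0}\lambda^jM_j^{1-1/\ell}N^{j/\ell}\le\sum_{j\ge0}(4e\ell\lambda)^j\le1+\alpha.
\end{equation}

\paragraph{The planted sample.} Let $\omega=(v,W_0)$ be the coupling of Lemma~\ref{lem:avoid}. Reset $b$ to $0$ on the event $v\cap W_0\ne\emptyset$. This preserves \eqref{eq:moments}, and now $W_0$ and $\supp b$ are always disjoint. Given $\omega$, the \emph{planted law} includes each $x$ in $W$ independently with probability
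\[
s_x=p\,\one\{x\in W_0\}+\kappa b_x.
\]
Let $L_\omega(W)$ be its density with respect to $\Ber(\rho)$. Below, $\E_W$ refers to $\Ber(\rho)$, and primes refer to an independent copy $\omega'$. Put $z=|W\cap\supp b\cap\supp b'|$. Since $s_x=\kappa b_x$ on $\supp b$, a computation in each coordinate gives
\[
\E_W\bigl[L_\omega L_{\omega'}2^z\bigr]=\prod_x\Bigl(1+\frac{(s_x-\rho)(s'_x-\rho)}{\rho(1-\rho)}+\frac{\kappa^2b_xb'_x}\rho\Bigr).
\]

Each factor is a positive semidefinite kernel in $(\omega,\omega')$. Write $\preceq$ for the semidefinite order on kernels. We have $s_x-\rho=p\sqrt{q(1-q)}\,\chi_x+\kappa b_x$, and $(\phi+\psi)(\phi'+\psi')\preceq2\phi\phi'+2\psi\psi'$ for any functions $\phi,\psi$. So the factor at $x$ is
\[
\preceq\ 1+2p\chi_x\chi'_x+\lambda b_xb'_x\ \preceq\ (1+2p\chi_x\chi'_x)(1+\lambda b_xb'_x).
\]
By the Schur product theorem, these comparisons may be multiplied over $x$. Expanding the product,
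\begin{equation}\label{eq:second}
\E_{\omega,\omega'}\E_W\bigl[L_\omega L_{\omega'}2^z\bigr]\le\sum_U\lambda^{|U|}\sum_S(2p)^{|S|}\bigl(\E[b^U\chi_S]\bigr)^2\le\sum_U\lambda^{|U|}(\E b^U)^{2-2/\ell}\le1+\alpha.
\end{equation}
The middle inequality is \eqref{eq:hyper} with $\tau=2p=q/\ell$ and $\phi=\E[b^U\mid W_0]$, which takes values in $[0,1]$.

\paragraph{Choosing $\mu$.} Call $(\omega,W)$ \emph{bad} if $v\cap W_0\ne\emptyset$ or $|W\cap\supp b|<m$. Define
\[
\Lambda(W)=\E_\omega L_\omega,\qquad \Lambda_{\rm bad}(W)=\E_\omega[L_\omega\one_{\rm bad}],\qquad\Sigma(W)=\E_{\omega,\omega'}[L_\omega L_{\omega'}(2^z-1)].
\]
We have $\E_W\Lambda=1$, and \eqref{eq:second} gives $\Var_W\Lambda\le\alpha$ and $\E_W\Sigma\le\alpha$. If $v\cap W_0=\emptyset$, then under the planted law $|W\cap\supp b|$ is a sum of independent Bernoulli variables with mean $800m$. Chebyshev's inequality therefore gives $\E_W\Lambda_{\rm bad}\le2\alpha$. So with probability at least $1-(4+8+64)\alpha>1/2$,
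\[
\Lambda\ge1/2,\qquad\Lambda_{\rm bad}\le1/4,\qquad\Sigma\le1/64.
\]
For such a $W$, reweight the law of $\omega$ by $L_\omega(W)\one_{\rm not\ bad}$ and normalize. The normalizing constant is at least $1/4$. Let $\mu$ be the resulting law of $v$. On the support of the reweighted law we have $W\subset W_0\cup\supp b$, $v\cap W_0=\emptyset$ and $\supp b\subset v\cap X$. Hence $v\cap W=W\cap\supp b$ is a subset of $X$ of size at least $m$. Moreover,
\[
\E\,2^{|v_1\cap v_2\cap W|}\le1+16\Sigma\le5/4.\tag*{\qed}
\]

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:main}}\label{app:finish}

\paragraph{Testing.} Let $\ell=C_1L$ for a large constant $C_1$. Suppose that $k'\le k$ sources are still undecided, and set
\[
m=1+\bigl\lfloor24C_0\ell^4\eps\Hs_{k'}/k'\bigr\rfloor,\qquad n=\bigl\lceil2C_0\ell^4m/\eps\bigr\rceil\le3C_0\ell^4m/\eps.
\]
There is no $(\lceil k'/8\rceil,m,n)$-hiding structure, since one would give $\Hs_{k'}\ge k'm/(24C_0\ell^4\eps)>\Hs_{k'}$. Draw $n$ samples from each undecided source. The total is
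\[
N=k'n\lesssim\ell^4k'/\eps+\ell^8\Hs_k.
\]
Proposition~\ref{prop:ex}(i) gives $N\lesssim\ell^8k/\eps^2$, so $\log N\le\ell$ when $C_1$ is large.

Theorem~\ref{thm:count} now estimates, within $\eps n/2$, the number of disagreements between $f_i$ and $f^*$ on more than half of these sources. This number is binomial with mean $2n\Delta_i(f_i)$, and $\eps n\ge\ell^4$. By the Chernoff bound, except with probability $e^{-\ell}$, it is at most $\eps n/2$ if $\Delta_i(f_i)\le\eps/12$, and it exceeds $3\eps n/2$ if $\Delta_i(f_i)\ge\eps$. For $i\in I$, we answer $\YES$ exactly when $\hat e_i\le\eps n$.

All sources are decided after $O(\log(2k))$ rounds. For large $C_1$, all answers are \emph{simultaneously} correct with probability at least $1-\delta$. The total cost is $O(L^9(k/\eps+\Hs_k))$.

\paragraph{Learning.} We use the halving scheme of \cite{BHPQ17,HSJ26}. Let $r=1+\lceil\log_2k\rceil$ and $\delta'=\delta/(2r)$. The uniform mixture of the active sources again has noise rate $1/4$. So ERM on $O((d\log(1/\eps)+\log(1/\delta'))/\eps)$ samples from it has excess error at most $\eps/24$ with probability at least $1-\delta'$~\cite{MN06}. By Markov's inequality, its excess error is then at most $\eps/12$ on at least half of the active sources.

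Run the tester above on this classifier with confidence parameter $\delta'$. Assign the classifier to each source that receives $\YES$, and retire that source. With probability at least $1-\delta$, all sources are retired within $r$ rounds, each with excess error below $\eps$. The total cost is $O(L^{10}((d+k)/\eps+\Hs_k))$. \qed

\section{Proofs of Section~\ref{sec:lb}}\label{app:lb}

We prove Theorem~\ref{thm:lb}. Fix an algorithm with budget $T$, and let $T_i$ be the number of samples it draws from source $i$.

\paragraph{The bound $k/\eps$.} Since $|\Fc|\ge3$, some $f,g\in\Fc$ agree at a point $x_0$ and disagree at a point $x_1$. Under the null, all sources are supported on $x_0$, so the targets $f$ and $g$ generate the same data. Choose $i$ with $\E_0T_i\le T/k$. Under the alternative, move mass $4\eps$ of source $i$ to $x_1$.

For testing, use the candidate $f$ and the target $g$. For learning, choose as target whichever of $f,g$ differs from $\hat f_i$ at $x_1$ with null probability at least $1/2$. In both cases, with null probability at least $1/2$, the output is wrong for the alternative. With $t=\lfloor1/(20\eps)\rfloor$, the first $t$ samples from source $i$ can be coupled to agree with probability at least $0.8$. Thus $\delta\ge0.5-0.2-T/(k(t+1))$, which gives $T\gtrsim k/\eps$.

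\paragraph{The instances.} Take a $(j,m,n)$-hiding structure with center $f$. For independent $g,g'\sim\mu_i$, write $z=|D(g)\cap D(g')|$. Since $\E z\le1/4$, equation \eqref{eq:mean} shows that $m^2\le n/4$, and that each position lies in $D(g)$ with probability at most $1/2$. Fix a position $x_0\in X_1$, remove it from $X_1$, and condition $\mu_1$ on $x_0\notin D(g)$. Now every function in the structure agrees with $f$ at $x_0$, and $\E2^z\le2$ for every $i$. Put
\[
\eps'=8\eps,\qquad w=\min\Bigl\{\frac{\eps'}m,\frac1{4n}\Bigr\},\qquad t_0=\frac{m^2w}{\eps'^2}=\min\Bigl\{\frac m{8\eps},\frac{m^2}{256n\eps^2}\Bigr\}.
\]
We must show that $T\gtrsim jt_0$. By the previous paragraph, we may assume $\eps t_0\ge25$. Note also that $\eps'^2t_0\le1/16$.

Under the null, the target is $f$. Source $i\le j$ gives mass $w$ to each position of $X_i$ and the remaining mass, which is at least $3/4$, to $x_0$. The other sources are supported on $x_0$. Choose $i\le j$ with $\E_0T_i\le T/j$.

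Under the alternative, the target is $g\sim\mu_i$. On source $i$, we raise the mass of $m$ fixed positions of $D(g)$ to $\eps'/m$ each, taking the difference from $x_0$. Every other source has the same law as under the null. We may reveal the sampled position to the algorithm, since this only adds information.

\paragraph{Indistinguishability.} Let $p_0$ and $p_g$ be the laws of one labeled sample from source $i$, and put $K=\sum(p_g-p_0)(p_{g'}-p_0)/p_0$. Only $x_0$ and the positions in $D(g)\cap D(g')$ contribute. The point $x_0$ contributes at most $2\eps'^2$. At each of the other positions, $|p_g-p_0|\le\frac34\eps'/m$ for both labels, and the two values of $1/p_0$ sum to $16/(3w)$. Hence
\[
0\le1+K\le\exp(2\eps'^2+3z/t_0).
\]
Let $t=\lfloor t_0/20\rfloor$, and let $L_g$ be the likelihood ratio of the first $t$ samples from source $i$. Then
\[
\E_0[L_gL_{g'}]=(1+K)^t\le e^{0.01+0.15z}.
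\]
By Jensen's inequality, $\E2^z\le2$ implies $\E e^{0.15z}\le e^{0.15}$. The $\chi^2$-divergence of the mixture from the null is thus at most $e^{0.16}-1<1/4$, and their total variation distance is at most $1/4$.

\paragraph{Conclusion.} For testing, take all candidates equal to $f$. Let $\Ec$ be the event that $T_i\le t$ and that the output for source $i$ is correct for the null instance. This event is determined by the first $t$ samples from source $i$ and by randomness whose law does not depend on $g$. Writing $\Pb_1$ for the alternative, we get
\begin{equation}\label{eq:lbevent}
\Pb_1(\Ec)\ge\Pb_0(\Ec)-\frac14\ge\frac34-\delta-\frac T{j(t+1)}.
\end{equation}
For testing, $\Delta_i(f)\ge4\eps$ under the alternative, so $\Pb_1(\Ec)\le\delta$.

For learning, let $S$ be the set of positions in $X_i$ where $\hat f_i\ne f$. On $\Ec$ we have $|S|\le2\eps/w=m^2/(32\eps t_0)$. By Cauchy--Schwarz,
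\begin{align*}
\E_1\bigl[\one_\Ec\,|S\cap D(g)|\bigr]&=\E_0\Bigl[\one_\Ec\sum_{x\in S}\E_g\bigl[L_g\one\{x\in D(g)\}\bigr]\Bigr]\\
&\le\Bigl(\frac{m^2}{32\eps t_0}\Bigr)^{1/2}\bigl(\E[z(1+K)^t]\bigr)^{1/2}\le\frac m{20}.
\end{align*}
Here we used $ze^{0.01+0.15z}\le2^z$ for integers $z\ge0$. If $|S\cap D(g)|<m/2$, then $\hat f_i$ differs from $g$ on mass more than $\eps'/2$, so the learner fails. Markov's inequality therefore gives $\Pb_1(\Ec)\le\delta+1/10$.

In both cases, \eqref{eq:lbevent} yields $T\ge0.45\,j(t+1)\gtrsim jt_0$. \qed

\section{Proofs of Section~\ref{sec:ex}}

We prove Proposition~\ref{prop:ex}. As above, $z=|D(g)\cap D(g')|$.

\paragraph{Part (i).} The bound $m^2\le n/4$ follows from \eqref{eq:mean}. By Sauer's lemma, $D(g)=D(g')$ with probability at least $(n+1)^{-d}$. So $2^m(n+1)^{-d}\le5/4$, which is the third bound.

For the star number, draw $W\sim\Ber(1/4)$ from all positions. For $x\in X_i$, define
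\[
\phi_x=\E_{g\sim\mu_i}\Bigl[4\,(4/3)^{|D(g)|-1}\,\one\bigl\{D(g)\cap W=\{x\}\bigr\}\Bigr].
\]
Direct computation gives
\[
\sum_{x\in X_i}\E\phi_x=\E|D(g)|\ge m,\qquad\sum_{x\in X_i}\E\phi_x^2=4\,\E\bigl[z(4/3)^{z-1}\bigr]\le4\,\E[2^z-1]\le1.
\]
By Cauchy--Schwarz, each block has on average at least $m^2$ positions with $\phi_x>0$. So for some $W$ there are at least $jm^2$ such positions in total. They lie in $W$, and for each of them some $g\in\Fc$ differs from $f$ there and nowhere else in $W$. They are therefore distinct points that form a star, and $jm^2\le\sn$.

The first two bounds give $\Hs_k\le k/(4\eps^2)$ and $\Hs_k\le\sqrt{k\sn}/\eps$. For the remaining one, if $n\le(d/\eps)^3$ then $m\lesssim d\log(d/\eps)$. Otherwise $m^2/(n\eps^2)\lesssim n^{-1/3}\log^2n\lesssim1$.

\paragraph{Part (ii).} Let $m=\min\{r,\lfloor\sqrt{s/(5k)}\rfloor\}$. If $m=0$, then $\sqrt{ks}\lesssim k$ and there is nothing to prove. Otherwise take $k$ disjoint blocks of $5m^2$ points and a center that vanishes on them. Let $\mu_i$ flip a uniform $m$-subset of block $i$. By \eqref{eq:subsets}, this is a $(k,m,5m^2)$-hiding structure.

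\paragraph{Part (iii).} For the lower bound, use the zero center and $k$ disjoint blocks, each made of $r$ rows of $8r$ groups. Independently in each row, choose a uniform group and flip a uniform $\lfloor\sqrt h\rfloor$-subset of it. By \eqref{eq:subsets},
\[
\E2^z\le\Bigl(1+\frac{e-1}{8r}\Bigr)^r<\frac54.
\]
This is a hiding structure with $m=r\lfloor\sqrt h\rfloor\ge\sqrt{rd}/2$ and $n=8r^2h\le32m^2$.

For the upper bound, consider one block of any hiding structure. Call a point \emph{heavy} if it occurs at least $2\log_2(4n)$ times in the block. If $g$ flips a given heavy point with probability $a$, then $16n^2a^2\le\E2^z\le5/4$, so $a\le1/(2n)$. With probability at least $1/2$, therefore, no heavy point is flipped.

There are at most $(n+1)^r$ possibilities for the set of groups in which $g$ is nonzero on the block. The center is supported on at most $r$ further groups. Hence, on an event of probability at least $\frac12(n+1)^{-r}$, the set $D(g)$ lies in a fixed set of at most $4d\log_2(4n)$ positions. Conditioning both $g$ and $g'$ on this event gives $\E2^z\le5(n+1)^{2r}$. By \eqref{eq:mean} and Jensen's inequality,
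\[
\frac{m^2}{4d\log_2(4n)}\le\log_25+2r\log_2(n+1),
\]
so $m\lesssim\sqrt{rd}\log(4n)$. Splitting at $n=(d/\eps)^3$ as in part (i) gives $\Hs_k\lesssim k\sqrt{rd}\log(d/\eps)/\eps$. Together with $\Hs_k\le k/(4\eps^2)$, this proves the claim. \qed

\end{document}
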